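# Single Swaps for $k$-means of Lines: An Approximation Scheme with a Near-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-means of lines problem, we are given $n$ lines in $\mathbb{R}^d$ and seek $k$ centers that minimize the total squared distance from the lines to their nearest centers. Deciding whether the optimum is zero is NP-hard in the plane, so the main question is how the time needed for an approximation grows with $k$. Exhaustive search on the known coresets gives an exponent of order $k^2\log k$. We determine the exponent up to a logarithmic factor. First, we give a $(1+\varepsilon)$-approximation in every dimension with running time $\tilde O\big((k/\varepsilon)^{O(k/\varepsilon)}n^{1+o(1)}d\big)$. The exponent matches that of the classical scheme for points and, for fixed $\varepsilon$, that of the best known test for a zero optimum. The algorithm repeats a random walk of $O(k)$ single swaps, each defined by two sampled lines. Its analysis introduces *guide centers*, a sparse random subset of the optimal centers that is located first and makes all the others cheap to find. Second, unless FPT = W[1], no algorithm running in time $2^{o(k)}$ times a polynomial achieves even an exponential approximation ratio, already for pairwise non-parallel lines in the plane.

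## 1 Introduction

Center-based clustering summarizes data by a few representative points, and $k$-means is its standard objective. When the data are points, two kinds of guarantee are available. Local search gives a constant ratio in polynomial time [12], even with sampled single swaps [15]. For small $k$, sampling gives a $(1+\varepsilon)$-approximation in linear time [13], and the dependence on the parameters can be reduced to $2^{\tilde O(k/\varepsilon)}$ [7].

Some observations determine only a line. A camera sees an object along a ray, and a record with one missing entry is an axis-parallel line. Gao, Langberg and Schulman [9] studied the $k$-center objective for lines with $k=2,3$. For axis-parallel lines and flats, there are $k$-means approximation schemes with exponents cubic [6] and quadratic [5] in $k$, as well as small coresets [3].

For arbitrary lines, Marom and Feldman [17] obtained an approximation scheme from a coreset of size $dk^{O(k)}\log n/\varepsilon^2$. Searching this coreset for $k$ centers gives an exponent of order $k^2\log k$ even in the plane. The coreset comes from a reduction to clustering with weighted centers, where size $2^{\Omega(k)}$ is necessary [10]. An earlier planar coreset algorithm of Perets [19] is quoted in [17] with time $n(\log n/\varepsilon)^{O(k)}$. We know it only through such quotations and read the bound as one for fixed $k$. With absolute constants, it would far surpass the best known algorithm for Point Line Cover, discussed next.

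Recently, Liang, Wu, Huang, Wang and Feng [16] proposed a local search that samples two lines and swaps in a point near their crossing. They stated a $(500+\varepsilon)$-approximation in polynomial time for low dimension, and asked for a better dependence on $d$. That guarantee cannot hold unless NP = RP. By duality, testing whether the optimum is zero for pairwise non-parallel lines in the plane is the Point Line Cover problem, which is NP-hard [18]. In particular, the constant ratio asserted for the initial solution in [16, Lemma 2] fails when the optimum is zero. Allowing $O(k)$ centers does not remove the hardness [22]. The best known parameterized algorithm for Point Line Cover takes time $(Ck/\log k)^k n^{O(1)}$ [1]; see [8] for a recent account.

We therefore ask what an approximation with exactly $k$ centers really costs, and whether swaps defined by two lines can attain that cost. There are two obstacles.

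- Two lines from the same cluster may be nearly parallel, and then they say little about the position of its center. The lines that fix the position can be very rare. Sampling by current cost does not bound the number of swaps, because the current cost can exceed the optimum by an arbitrary factor.
- Refining each center whenever a more informative line appears takes logarithmically many updates per center, and each update requires a guess among $k$ clusters. An exponent of $k\log k$ allows only a constant number of such guesses per center on average.

**Our Contributions.** We swap regions instead of points. Each region is a *lens*, the intersection of tubes around two input lines. In the plane, this is the region that the CrossLine structure of [16] discretizes.

- We arrange the input in $\mathrm{poly}(k,\log n)$ trees and introduce a capture relation between optimal centers and tree nodes. Each tree splits into at most $k$ captured nodes.
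- We show that $O(k)$ sampled swaps localize an optimal solution with probability $(k\log n)^{-O(k)}$. Only a sparse set of *guide centers* is refined repeatedly. Every other center needs one swap, whose two lines are found by short tree walks from nodes captured by guides.
- We turn the localized solution into a $(1+\varepsilon)$-approximation, in time linear in $d$.
- We prove that the exponent is optimal up to a factor of $\log k$, for every approximation ratio up to exponential.

Below, $\tilde O$ hides factors polylogarithmic in the length of the rational input.

**Theorem 1.** *There is a randomized algorithm that, given $n$ lines in $\mathbb{R}^d$, an integer $k$ and $\varepsilon\in(0,1/2]$, returns with probability at least $2/3$ a $(1+\varepsilon)$-approximate set of $k$ centers in time*
$$\tilde O\Big((k/\varepsilon)^{O(k\min\{d,1/\varepsilon\})}\cdot n^{1+o(1)}d\Big).$$

**Theorem 2.** *Let $c>0$ be a constant. Unless FPT = W[1], no algorithm approximates $k$-means of lines within a factor $2^{n^c}$ in time $2^{o(k)}$ times a polynomial in the input length. This holds for pairwise non-parallel lines in $\mathbb{R}^2$. A randomized algorithm with these guarantees would give a randomized FPT algorithm for Clique.*

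As usual, the $o(k)$ bound is understood to be effective.

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$. For a line $\ell$, let $e_\ell$ be a unit direction and $P_\ell$ the orthogonal projection onto $e_\ell^\perp$. For any points $x,y$, the three numbers $\mathrm{dist}(x,\ell)$, $\mathrm{dist}(y,\ell)$ and $\|P_\ell(x-y)\|$ satisfy the triangle inequalities. Let $\sigma(\ell,\ell')=\|P_\ell e_{\ell'}\|$ be the sine of the angle between two lines. It satisfies the triangle inequality, since $\sqrt2\,\sigma(\ell,\ell')=\|e_\ell e_\ell^\top-e_{\ell'}e_{\ell'}^\top\|_F$.

**Definition 1** (the $k$-ML problem). *Given a set $L$ of $n$ lines in $\mathbb{R}^d$ and an integer $k$, find a set $C$ of at most $k$ points minimizing $\Delta(L,C)=\sum_{\ell\in L}\min_{c\in C}\mathrm{dist}(c,\ell)^2$.*

Parallel lines are allowed. We assume $n\ge\max\{k,4\}$ and $\varepsilon\le1/9$. Fix an optimal solution $C^*=\{c_1^*,\dots,c_k^*\}$ with clusters $L(c_i^*)$ and cost $\tau$. Ties are broken by a fixed order of the lines. Theorem 1 counts real arithmetic operations, including roots, logarithms, rounding and random draws.

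**Definition 2** (Lens). *A lens $Z=(a,b,r_a,r_b)$ consists of two lines, possibly equal, and two positive radii. For $\kappa\ge1$, let*
$$\kappa Z=\{x:\mathrm{dist}(x,a)\le\kappa r_a,\ \mathrm{dist}(x,b)\le\kappa r_b\},$$
*and identify $Z$ with $1Z$. If $Z\ne\emptyset$, fix a point $o_Z\in Z$ on a shortest segment between $a$ and $b$, and put*
$$W_Z(\ell)=r_a+(r_a+r_b)\frac{\sigma(a,\ell)}{\sigma(a,b)},\qquad \rho_Z(\ell)=\mathrm{dist}(o_Z,\ell)+2W_Z(\ell),$$
*where $0/0=0$ and $x/0=\infty$ for $x>0$.*

For a nonempty set $Q$ of lines with radii $r_\ell$, let $Z(Q)$ be the lens in which $a\in Q$ minimizes $r_a$ and $b\in Q$ maximizes $\sigma(a,b)/r_b$. Deleting lines other than $a$ and $b$ from $Q$ does not change $Z(Q)$. The next lemma says that these two lines control all of $Q$. It is a version with radii of the centroid-set argument in [17].

**Lemma 3.** *Let $Z$ be a nonempty lens and $\ell$ a line.*

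1. *If $x,y\in\kappa Z$, then $\|P_\ell(x-y)\|\le2\kappa W_Z(\ell)$. Hence $\mathrm{dist}(x,\ell)\le\kappa\rho_Z(\ell)$ for $x\in\kappa Z$, and $\rho_Z(\ell)\le\mathrm{dist}(x,\ell)+4W_Z(\ell)$ for $x\in Z$.*
2. *If $Z=Z(Q)$ and $\ell\in Q$, then $W_Z(\ell)\le3r_\ell$.*

*(See Appendix A.1 for the proof.)*

## 3 Approximation Scheme with Single Swaps

Algorithm 1 receives a guess $\lambda>0$ with $\lambda\ge\tau$ and aims for cost $\tau+O(\varepsilon\lambda)$. It has three stages: it builds the trees, localizes the centers by swaps, and converts lenses into centers. We use the parameters
$$J=\lceil\log_4n\rceil,\quad R=\lceil\log_2n\rceil+5,\quad m=16k^2R(J+1),\quad K=(128mk^2)^2,\quad \Gamma=K^4 .$$
All are $(k\log n)^{O(1)}$. Each line will receive a radius $t_\ell$ from the set $\mathcal T=\{2^{-j}\sqrt{32\lambda}:0\le j\le J\}$.

A *configuration* is a tuple $\mathcal Z=(Z_1,\dots,Z_k)$. Each entry is either blank or a nonempty lens $(a,b,\Gamma t,\Gamma t')$ with $a,b\in L$ and $t,t'\in\mathcal T$. Put $\rho_{\mathcal Z}(\ell)=\min_i\rho_{Z_i}(\ell)$, where a blank entry contributes $\infty$.

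---

**Algorithm 1:** SWAP-$k$-ML

**Input:** An instance $(L,d,k)$, an accuracy $\varepsilon$ and a guess $\lambda$
**Output:** At most $k$ centers

1. Draw the radii and build the bundles and their trees (Section 3.1).
2. Repeat $m^{O(k)}$ times:
   - (a) Let $\mathcal Z$ be all blank, and choose $T\in[9k]$ uniformly.
   - (b) Perform $T$ swaps. In each, obtain lines $a,b$ from two independent calls to DRAW$(\mathcal Z)$ and choose $i\in[k]$ uniformly. Replace $Z_i$ by $(a,b,\Gamma t_a,\Gamma t_b)$, or by a blank if this lens is empty.
   - (c) If $\rho_{\mathcal Z}(\ell)\le37\Gamma t_\ell$ for all $\ell\in L$, compute a solution from $\mathcal Z$ (Section 3.4).
3. Return the cheapest solution found, or an arbitrary one if there is none.

---

**Algorithm 2:** DRAW

**Input:** A configuration $\mathcal Z$
**Output:** A line of $L$

1. Choose a bundle $B$ and an index $j\in\{0,\dots,k\}$ uniformly.
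2. Start at the smallest node of the tree of $B$ that contains $\{\ell\in B:\rho_{Z_j}(\ell)\le37\Gamma t_\ell\}$. If $j=0$ or this set is empty, start at the root.
3. Choose $u,v\in\{0,\dots,k\}$ uniformly. Move to the parent $u$ times, then to a uniformly random child $v$ times, skipping impossible moves.
4. Return one of the two canonical lines of the final node, chosen uniformly.

---

### 3.1 Construct the Bundles

We first replace the sum objective by one distance constraint per line, in the manner of precision sampling [2]. Independently for each line, draw $g_\ell\in\{0,\dots,J\}$ with $\Pr[g_\ell\ge j]=4^{-j}$, and set $t_\ell=2^{-g_\ell}\sqrt{32\lambda}$.

**Lemma 4.** *With probability at least $15/16$, both of the following hold.*

1. *$\mathrm{dist}(c_i^*,\ell)\le t_\ell$ for all $i$ and all $\ell\in L(c_i^*)$.*
2. *Every configuration with $\rho_{\mathcal Z}(\ell)\le37\Gamma t_\ell$ for all $\ell$ satisfies $\sum_\ell\rho_{\mathcal Z}(\ell)^2=O(\Gamma^2k\log n)\cdot\lambda$.*

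*(See Appendix A.2 for the proof.)*

Next we assign the lines to *hubs*, following the bicriteria scheme of [17]. In each of $R$ rounds, draw $4k$ unassigned lines uniformly and independently. For every ordered pair $a,b$ of drawn lines, including $a=b$, make $o_Z$ a hub if $Z=(a,b,t_a,t_b)$ is nonempty. Then assign each unassigned line $\ell$ to a hub within distance $7t_\ell$, if there is one. If a line remains unassigned at the end, the algorithm returns an arbitrary solution.

A *bundle* is a maximal set of lines with the same hub and the same radius. There are at most $m$ bundles. For the analysis, call the first line of each nonempty set $B\cap L(c_i^*)$ a *representative* of the bundle $B$.

Finally, draw a standard Gaussian vector $\gamma\in\mathbb{R}^d$ and put $f(\ell)=\langle\gamma,e_\ell\rangle^2$.

**Lemma 5.** *Given Lemma 4(1), the following hold with probability at least $15/16$. Every line is assigned. All pairs of lines satisfy $|f(\ell)-f(\ell')|\le K\sigma(\ell,\ell')$. All pairs of representatives of the same bundle satisfy $\sigma(\ell,\ell')\le K|f(\ell)-f(\ell')|$. (See Appendix A.3 for the proof.)*

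Sort a bundle by $f$. For an integer $j$, cut the sorted list at every gap larger than $K^j$, and call the parts the *nodes at threshold $K^j$*. The distinct nodes over all thresholds form a tree under inclusion, in which every internal node has at least two children. The *canonical lines* of a node are its first line $y$ and a line $y'$ of the node maximizing $\sigma(y,y')$.

From now on, we assume the conclusions of Lemmas 4 and 5.

### 3.2 The Capture Relation

**Definition 3** (Capture). *Let $Y$ be a node of a bundle with radius $t$. The center $c_i^*$ captures $Y$ if $\mathrm{dist}(c_i^*,\ell)\le\Gamma t$ for all $\ell\in Y$. A lens $Z$ certifies $Y$ for $i$ if $c_i^*\in Z$ and $\rho_Z(\ell)\le37\Gamma t$ for all $\ell\in Y$.*

**Lemma 6.** *Every bundle $B$, with radius $t$, can be partitioned into nodes, called pieces, with distinct owners in $[k]$, so that each piece $Y$ with owner $i$ has the following properties.*

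1. *$c_i^*$ captures $Y$.*
2. *If $Z$ certifies $Y$ for $i$, then the smallest node containing $\{\ell\in B:\rho_Z(\ell)\le37\Gamma t\}$ is $Y$ or one of its five nearest ancestors.*

*Moreover, let $Q$ consist of the canonical lines of a nonempty collection of pieces owned by $i$, with radii $\Gamma t_\ell$. Then $Z(Q)$ certifies each of these pieces for $i$. (See Appendix A.4 for the proof.)*

Thus one lens per center certifies all pieces, and a lens that certifies a piece reveals its position in the tree.

### 3.3 The Analysis of the Swaps

Call a configuration *good* if $c_i^*\in Z_i$ for each non-blank entry and $\rho_{\mathcal Z}(\ell)\le37\Gamma t_\ell$ for all $\ell\in L$. The following is our main lemma.

**Lemma 7.** *One execution of steps 2(a)–(b) ends in a good configuration with probability at least $m^{-O(k)}$.*

We begin with a single call to DRAW. The pieces of a bundle and their ancestors form its *cut tree*. Since the pieces partition the bundle, every child of a proper ancestor of a piece also belongs to the cut tree. The cut tree therefore has at most $k$ leaves, depth less than $k$, and at most $k$ children per node.

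As in heavy-path decompositions [21], order the children of each node by nondecreasing number of pieces below them. This orders the pieces of the bundle from left to right.

Let $G\subseteq[k]$ be a set of *guides*. For a piece $Y$, let $h(Y)$ be the length of the maximal run of pieces immediately preceding $Y$ in its bundle whose owners are not guides.

**Lemma 8.** *Suppose that the last guide-owned piece preceding $Y$ in its bundle, if there is one, is certified by the current lens of its owner. Then DRAW returns any specified canonical line of $Y$ with probability at least $2^{-h(Y)}/(2m(k+1)^9)$.*

*Proof.* Suppose that this guide-owned piece $Y'$ exists. Let $A$ be the lowest common ancestor of $Y$ and $Y'$, and let $A'$ be the child of $A$ containing $Y$. If DRAW chooses the right bundle and the owner of $Y'$, it starts at a node $V$ at most five levels above $Y'$, by Lemma 6. We require it to climb to the higher of $V$ and $A$, descend to $A'$ in at most five moves, and then descend to $Y$. If $Y'$ does not exist, we require it to start at the root, which we call $A'$.

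The bundle, the values $j,u,v$ and the canonical line are chosen correctly with probability at least $1/(2m(k+1)^3)$. The descent to $A'$ succeeds with probability at least $k^{-5}$.

Consider a later move, from a node $X$ with $b$ children to its $s$-th child $X'$. Write $\#X$ for the number of pieces below $X$. The last $b-s+1$ children each contain at least $\#X'$ pieces, so
$$b\le s(b-s+1)\le2^{s-1}\,\frac{\#X}{\#X'}.$$
Along the path from $A'$ to $Y$, the ratios telescope to at most $k$. The numbers $s-1$ sum to at most the number of pieces below $A'$ that precede $Y$, which is at most $h(Y)$. Hence this descent succeeds with probability at least $2^{-h(Y)}/k$. $\square$

*Proof of Lemma 7.* We exhibit a sequence of swaps that ends in a good configuration and that the algorithm follows with the required probability. The random choices below are used only to prove that such a sequence exists.

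Let $H=\sum_{j=1}^m1/j$. Order the bundles uniformly at random. Independently, make each $i\in[k]$ a guide with probability $1/H$. Scan the pieces bundle by bundle, from left to right within each bundle. Let $Q_i$ be the set of canonical lines of the pieces of $i$ scanned so far, with radii $\Gamma t_\ell$. The sequence has two parts.

- Whenever a scanned piece belongs to a guide $i$ and creates or changes $Z(Q_i)$, swap $Z(Q_i)$ into position $i$.
- After the scan, swap $Z(Q_i)$ into position $i$ for every non-guide $i$ that owns a piece.

By Lemma 6, each guide-owned piece is certified by its owner's current lens from the time it has been processed. Each line needed for a swap is a canonical line of a piece already reached by the scan, so Lemma 8 applies to it. At the end, all pieces are certified, and the configuration is good.

We now bound the number $S$ of swaps. The pieces of $i$ lie in distinct bundles, so they arrive in uniformly random order. We use backward analysis [20]. Given the set of the first $j$ pieces, the last of them changes $Z(Q_i)$ only if it contains one of the two defining lines. This has probability at most $2/j$. A guide therefore makes at most $2H$ swaps in expectation, and
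$$\mathbb E[S]\le k\Big(\frac1H\cdot2H+1\Big)=3k.$$

Let $\Phi$ be the sum of $h(Y)$ over the $2S$ required lines, where $Y$ is the piece containing the line. Condition on the order of the bundles and on whether $i$ is a guide. This determines all swaps in position $i$. The other pieces in a bundle have distinct owners different from $i$, and these owners are still guides independently with probability $1/H$. Thus each piece $Y$ of $i$ has conditional expectation $\mathbb E[h(Y)]\le H$. It follows that $\mathbb E[\Phi]\le2H\,\mathbb E[S]\le6kH$.

By Markov's inequality, some outcome has both $S\le9k$ and $\Phi\le18kH$. Fix it. The algorithm chooses $T=S$ and performs exactly these swaps with probability at least
$$\frac1{9k}\left(\frac1{k\,\big(2m(k+1)^9\big)^2}\right)^{9k}2^{-18kH}=m^{-O(k)},$$
since $k\le m$ and $H=O(\log m)$. $\square$

### 3.4 From Lenses to Centers

Solutions that stay near the lenses of a good configuration can be evaluated on a sample of polynomial size. We combine this fact with the weak-coreset approach of [7]. Write $\rho=\rho_{\mathcal Z}$ and $U=\sum_\ell\rho(\ell)^2$. By Lemma 4, $U\le(k\log n)^{O(1)}\lambda$.

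Draw $N=(k\log n/\varepsilon)^{O(1)}$ lines independently, choosing $\ell$ with probability $\rho(\ell)^2/U$ and giving it weight $w_\ell=U/(N\rho(\ell)^2)$. For each non-blank $Z_i=(a,b,r_a,r_b)$, add two *anchors*: the lines $a$ and $b$, with weights $\varepsilon\lambda/(kr_a^2)$ and $\varepsilon\lambda/(kr_b^2)$.

Let $q=\lceil1/\varepsilon\rceil$, $D=\min\{d,q\}$ and $\delta=\varepsilon/(64k(N+2))$. Give each line of weight $w_\ell$ the new radius $\bar r_\ell=\sqrt{8\lambda/w_\ell}$.

**Definition 4** (Candidates). *Take weighted lines $a,b$ for which $Z=(a,b,\bar r_a,\bar r_b)$ is nonempty. If $d\le q$, let $F=\mathbb{R}^d$. Otherwise take $q$ further weighted lines, with repetitions allowed, and let $F$ be the affine hull of these lines, $a$ and $o_Z$. The candidates built from these lines are the points $o_Z+se_a+v$, where*

- *$s$ is an integer multiple of $\delta\bar r_b/\sigma(a,b)$ with $|s|\sigma(a,b)\le4\bar r_b$, or $s=0$ if $\sigma(a,b)=0$;*
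- *$v$ belongs to a fixed grid that is a $\delta\bar r_a$-net of the ball of radius $2\bar r_a$ in $(F-o_Z)\cap e_a^\perp$.*

Since $\dim F=O(D)$, each choice of lines gives $(kN/\varepsilon)^{O(D)}$ candidates. Step 2(c) builds all candidates from the sample and the anchors, evaluates every set of at most $k$ candidates on $L$, and keeps the best. For a multiset $Q$ of weighted lines, write $\Delta_w(Q,x)=\sum_{\ell\in Q}w_\ell\,\mathrm{dist}(x,\ell)^2$.

**Lemma 9.** *If $1\le|Q|\le N+2$ and $\Delta_w(Q,c)\le4\lambda$, then some candidate $x$ built from $Q$ satisfies $\Delta_w(Q,x)\le(1+\varepsilon)\Delta_w(Q,c)+\varepsilon\lambda/k$. (See Appendix A.5 for the proof.)*

**Lemma 10.** *For a good configuration, step 2(c) finds a solution of cost at most $\tau+9\varepsilon\lambda$ with probability at least $15/16$. (See Appendix A.6 for the proof.)*

*Proof of Theorem 1.* By Lemma 7, the $m^{O(k)}$ repetitions produce a good configuration with probability at least $15/16$. Together with Lemmas 4, 5 and 10, this shows that for $\lambda\ge\tau$, Algorithm 1 returns cost at most $\tau+9\varepsilon\lambda\le2\lambda$ with probability at least $3/4$.

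It remains to find $\lambda$. The optimal cost of any fixed partition of $L$ is the value of a rational least-squares problem. It is therefore zero or lies in $[2^{-\beta},2^\beta]$, for an integer $\beta$ polynomial in the input length.

Accept a guess $\lambda$ if the best of $O(\log\beta)$ runs has cost at most $2\lambda$. Acceptance implies $\tau\le2\lambda$. With probability at least $11/12$, each of the $O(\log\beta)$ guesses tested below is rejected only if $\tau>\lambda$.

If $\lambda=2^{-\beta-2}$ is accepted, the returned solution induces a partition of optimal cost zero, and we output a common point of each part. Otherwise, binary search over the powers of two up to $2^\beta$ finds a rejected guess $\lambda_0$ such that $2\lambda_0$ is accepted. Then $\lambda_0<\tau\le4\lambda_0$, and a final run with $\lambda=4\lambda_0$ gives cost at most $(1+36\varepsilon)\tau$. The total failure probability is at most $1/3$. Rescaling $\varepsilon$ gives the stated ratio.

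**Running Time Analysis.** The hubs take $O(ndm)$ time, and the trees are built by sorting the values of $f$ and their gaps. A call to DRAW takes $O(nd)$ time, with canonical lines computed on demand. Step 2(c) builds $(k\log n/\varepsilon)^{O(D)}$ candidates and evaluates each set of at most $k$ of them in $O(ndk)$ time. One run of Algorithm 1 therefore takes time
$$nd\cdot(k\log n/\varepsilon)^{O(kD)}.$$
If $\log n\le(kD)^2$, then $(\log n)^{O(kD)}=(k/\varepsilon)^{O(kD)}$. Otherwise this factor is $2^{O(\sqrt{\log n}\log\log n)}=n^{o(1)}$. The search for $\lambda$ uses $O(\log^2\beta)$ runs. $\square$

## 4 A Lower Bound in $\mathbb{R}^2$

We reduce from finding a clique of size $p\ge3$ in a graph with vertex set $\{0,1\}^h$ and edge set $E$, using at most $p^3h$ centers. Ruling out $2^{o(k)}$ time by a reduction from Clique with such a small parameter follows Kundu et al. [14]. Our selection gadget uses one center per scale to cover all but one leaf of a binary hierarchy. Related hierarchies appear in [4, 10]. Notation in this section is independent of Section 3.

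**Base lines.** There is one *vertex gadget* for each $i\in[p]$, and there are $p$ *edge gadgets* for each pair $i<j$. Given an integer $\eta\ge1$, put
$$k=ph+2ph\binom p2+\binom p2\le p^3h,\qquad S=p^7,\qquad\Lambda=\eta(kS)^{10},$$
$$\Xi=\Lambda^{(p+1)h+2},\qquad\Omega=\Lambda^2\Xi,\qquad H=\Lambda^3\Xi^2.$$

Each gadget $g$ has a *base line* $\varphi_g=0$, where $\varphi_g(x,y)=x-\beta_gy+\alpha_g\Omega$ for integers $\alpha_g,\beta_g$. Vertex gadget $i$ has $\beta_i=i$ and $\alpha_i=i^2$. No three of these lines are concurrent, and lines $i$ and $j$ cross at the *link* $z_{ij}=(ij\Omega,(i+j)\Omega)$.

The base lines of the edge gadgets of $i<j$ pass through $z_{ij}$. Choose their values $\beta_g\in[S]$ one at a time, avoiding earlier values and all other crossings of earlier base lines. There are fewer than $S$ excluded values. Each link then lies on exactly $p+2$ base lines, and every other point lies on at most two. For an edge gadget $g$ of $i<j$,
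$$\varphi_g=\mu_g\varphi_i+\nu_g\varphi_j,\qquad\mu_g=\frac{j-\beta_g}{j-i},\quad\nu_g=\frac{\beta_g-i}{j-i},\qquad\frac1p\le|\mu_g|,|\nu_g|\le S.\tag{1}$$

**Gadget lines.** The line of gadget $g$ with *offset* $\xi$ is
$$\varphi_g(x,y)=\xi\,(1-y/H).$$
For $u\in\{0,1\}^h$, let $A_i(u)=\sum_{s=1}^hu_s\Lambda^{ih+s+1}$. The input contains the following lines.

- For each *label* $u$, vertex gadget $i$ has $m_i=p-1$ lines, with offsets $A_i(u)+a\Lambda$ for $a\in[p]\setminus\{i\}$.
- For each label $(u,v)$, an edge gadget $g$ of $i<j$ has $m_g=1$ line, with offset
$$\mu_g\big(A_i(u)+j\Lambda\big)+\nu_g\big(A_j(v)+i\Lambda\big)+\Lambda^2\cdot\mathbf 1[uv\notin E].$$

Each bit of a label has its own exponent $e\ge3$ of $\Lambda$. An *$e$-class* is a maximal set of lines of a gadget whose labels agree on all bits with exponent at least $e$. Put $w_e=6S\Lambda^{e-1}\le\Xi$.

Every offset has absolute value at most $\Xi$. It is a sum of bit terms, with coefficients of absolute value in $[1/p,S]$, and a remainder of absolute value at most $2\Lambda^2$. Hence two distinct lines of a gadget satisfy $|\xi-\xi'|\ge\Lambda$, and
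$$|\xi-\xi'|\le w_e\ \text{ within an $e$-class},\qquad|\xi-\xi'|\ge\frac{\Lambda^e}{2p}\ \text{ between different $e$-classes}.\tag{2}$$

**Guards.** For each gadget $g$ and each of its exponents $e$, the *post* $(g,e)$ is the point of its base line at height $H(1-1/w_e)$. There are $k-\binom p2$ posts. Let $k'=k(k+1)$. Through each post, add $k+1$ *guard lines* to the input. Their slopes are $dy/dx=\iota/(k'\Xi)$, with a different $\iota\in[k']$ for every guard in the instance.

The resulting set $L$ consists of $n\le p^34^h+2k^2$ pairwise non-parallel lines.

**Lemma 11.** *If the graph has a $p$-clique, then some $k$ centers are within distance $1$ of all lines of $L$. (See Appendix A.7 for the proof.)*

**Lemma 12.** *If some $k$ centers are within distance $\eta$ of all lines of $L$, then the graph has a $p$-clique. (See Appendix A.8 for the proof.)*

*Proof of Theorem 2.* Pad the graph with isolated vertices to $2^h$ vertices. The numbers $n$ and $k$ do not depend on $\eta$, so we may take $\eta=n2^{n^{\lceil c\rceil}}$. The instance is then constructed in time $(p2^h)^{O(1)}$.

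If there is a clique, the optimum is at most $n$, and a $2^{n^c}$-approximation has cost at most $\eta^2$. Otherwise every solution has cost greater than $\eta^2$. The assumed algorithm therefore decides Clique.

Since $h\le k\le p^3h$, the factor $2^{o(k)}$ is at most $2^h$ once $h$ exceeds a computable function of $p$. Smaller instances are solved by brute force. This is an FPT algorithm for Clique. $\square$

## 5 Conclusions

For every fixed approximation ratio greater than one, the running time of $k$-means of lines has an exponent $O(k\log k)$ in every dimension. Unless FPT = W[1], the exponent cannot be $o(k)$ even in the plane. Single swaps defined by two sampled lines attain the upper bound, provided that they act on lenses and the walk is restarted. We do not close the remaining factor of $\log k$. Reducing the exponent to $o(k\log k)$ would also improve the best known algorithm for Point Line Cover. Our results are theoretical, and we have not optimized the constants.

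## A The Missing Proofs

### A.1 Proof of Lemma 3

Write $x-y=se_a+v$ with $v\perp e_a$. Then
$$\|v\|\le2\kappa r_a,\qquad|s|\,\sigma(a,b)\le\|P_b(x-y)\|+\|v\|\le2\kappa(r_a+r_b).\tag{3}$$
Therefore $\|P_\ell(x-y)\|\le|s|\sigma(a,\ell)+\|v\|\le2\kappa W_Z(\ell)$. Taking $y=o_Z$ gives the other two claims of part 1.

For part 2, the choice of $a$ gives $r_a\le r_\ell$ and $r_a+r_b\le2r_b$. The choice of $b$ gives $\sigma(a,\ell)/\sigma(a,b)\le r_\ell/r_b$. This also holds if $\sigma(a,b)=0$, because all lines of $Q$ are then parallel. $\square$

### A.2 Proof of Lemma 4

For every $x\ge0$, we have $\Pr[t_\ell^2<x]\le x/(32\lambda)$. Summing over the lines, part 1 fails with probability at most $\tau/(32\lambda)\le1/32$.

The set of all configurations does not depend on the drawn radii, and its size is at most $(n^2(J+1)^2+1)^k$. Fix a configuration and put $v_\ell=\rho_{\mathcal Z}(\ell)^2/(32\lambda(37\Gamma)^2)$. The hypothesis of part 2 says that $v_\ell\le4^{-g_\ell}$ for all $\ell$.

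This is impossible if some $v_\ell>1$. If $4^{-J}<v_\ell\le1$, the constraint of $\ell$ fails with probability at least $v_\ell/4$. The remaining lines contribute at most $1$ to $\sum_\ell v_\ell$. By independence, all constraints hold with probability at most $\exp(-(\sum_\ell v_\ell-1)/4)$.

By a union bound, with probability at least $31/32$, every configuration satisfying the constraints has $\sum_\ell v_\ell=O(k\log n)$. $\square$

### A.3 Proof of Lemma 5

Consider one round, and draw one additional unassigned line $\ell$. For each optimal cluster that occurs among the $4k+1$ draws, form the lens $Z(Q)$ of its drawn lines, with their radii $t$. This lens contains the optimal center.

At most $2k$ draws are the only copy of a line defining one of these lenses. By symmetry, the last draw is such a copy with probability less than $1/2$. If it is not, the lens $Z$ of its cluster is defined by lines among the first $4k$ draws, so $o_Z$ is a hub. Lemma 3 then gives $\mathrm{dist}(o_Z,\ell)\le t_\ell+2W_Z(\ell)\le7t_\ell$.

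Each round thus halves the expected number of unassigned lines. Some line remains with probability at most $n2^{-R}\le1/32$.

For unit directions $e,e'$, the vectors $e-e'$ and $e+e'$ are orthogonal, and the product of their lengths is $2\sigma(\ell,\ell')$. Hence $f(\ell)-f(\ell')$ is distributed as $2\sigma(\ell,\ell')G_1G_2$, for independent standard Gaussians $G_1,G_2$. We have
$$\Pr[2|G_1G_2|>K]\le\Pr[G_1^2+G_2^2>K]=e^{-K/2},\qquad\Pr[2|G_1G_2|<1/K]\le2K^{-1/2}.$$
Apply the first bound to all $n^2$ pairs of lines, and the second to the at most $mk^2$ pairs of representatives. Each union bound is at most $1/64$. $\square$

### A.4 Proof of Lemma 6

Let $s$ be the hub of $B$. Put $B_i=B\cap L(c_i^*)$ and $\omega_i=\min\{1,t/\|c_i^*-s\|\}$, with $\omega_i=1$ if $c_i^*=s$. If $c_i^*\ne s$ and $\ell_i$ is the line through them, every $\ell\in B$ satisfies
$$\big|\mathrm{dist}(c_i^*,\ell)-\|c_i^*-s\|\,\sigma(\ell,\ell_i)\big|\le7t.$$
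This yields two inequalities for $\ell,\ell'\in B$, both of which are trivial if $c_i^*=s$:
$$\sigma(\ell,\ell')\le(2x+14)\,\omega_i\quad\text{if both lines are within distance $xt$ of }c_i^*,\tag{4}$$
$$\mathrm{dist}(c_i^*,\ell')\le\mathrm{dist}(c_i^*,\ell)+14t+t\,\sigma(\ell,\ell')/\omega_i.\tag{5}$$

For nonempty $B_i$, let $\theta_i$ be the least integer power of $K$ that is at least $16K\omega_i$. Then $\theta_i<16K^2\omega_i$. By (4) and Lemma 5, $f(B_i)$ has diameter at most $\theta_i$. So $B_i$ lies in one node $Y_i$ at threshold $\theta_i$.

The maximal nodes among the $Y_i$ partition $B$, and these are the pieces. The owner of a piece $Y$ is an index $i$ with $\emptyset\ne B_i\subseteq Y$ and largest $\theta_i$. Since nodes are nested and $Y$ is maximal, $Y_i=Y$. Distinct pieces have distinct owners.

*Part 1.* The set $f(Y)$ is covered by at most $k$ intervals of length at most $\theta_i$, and has no gap larger than $\theta_i$. Its diameter is therefore at most $2k\theta_i$. Let $\ell\in B_j\subseteq Y$, and let $y_i,y_j$ be the representatives in $B_i,B_j$. By (4) and Lemma 5,
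$$\sigma(\ell,y_i)\le\sigma(\ell,y_j)+\sigma(y_j,y_i)\le16\omega_j+2kK\theta_i\le3kK\theta_i\le48kK^3\omega_i.$$
Now (5) gives $\mathrm{dist}(c_i^*,\ell)\le(15+48kK^3)t\le\Gamma t$.

*Part 2.* The set $X=\{\ell\in B:\rho_Z(\ell)\le37\Gamma t\}$ contains $Y$. Since $c_i^*\in Z$, all lines of $X$ are within distance $37\Gamma t$ of $c_i^*$. By (4) and Lemma 5, $f(X)$ has diameter at most $88K\Gamma\omega_i\le6\Gamma\theta_i\le K^5\theta_i$. Thus $X$ lies in one node at threshold $K^5\theta_i$, and this node is at most five levels above $Y$.

*The last claim.* Let $Z=Z(Q)$, with first defining line $a$. By part 1, $c_i^*\in Z$. Let $\ell$ lie in one of the pieces, with canonical lines $y,y'$ and bundle radius $t$. Then
$$\sigma(a,\ell)\le\sigma(a,y)+\sigma(y,y')\le2\sigma(a,y)+\sigma(a,y').$$
Lemma 3 gives $W_Z(\ell)\le2W_Z(y)+W_Z(y')\le9\Gamma t$, and hence $\rho_Z(\ell)\le\Gamma t+36\Gamma t=37\Gamma t$. $\square$

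### A.5 Proof of Lemma 9

We may assume that $c$ minimizes $\Delta_w(Q,\cdot)$. Let $\pi_\ell$ be the projection of $c$ onto $\ell$, and let $w(Q)$ be the total weight. Optimality gives $\sum_\ell w_\ell(c-\pi_\ell)=0$, so for every $x$,
$$\Delta_w(Q,x)=\Delta_w(Q,c)+\sum_\ell w_\ell\|P_\ell(x-c)\|^2\le\Delta_w(Q,c)+w(Q)\|x-c\|^2.$$

As in [11], let $x^*$ be the mean of $q$ independent points $\pi_\ell$, drawn in proportion to weight. Then $\mathbb E[w(Q)\|x^*-c\|^2]=\Delta_w(Q,c)/q$. For some outcome,
$$\Delta_w(Q,x^*)\le(1+\varepsilon)\Delta_w(Q,c)\le8\lambda.$$
In particular, $\mathrm{dist}(x^*,\ell)\le\bar r_\ell$ for all $\ell\in Q$.

Apply Definition 4 to the lens $Z=Z(Q)$ with radii $\bar r$, and to the $q$ drawn lines. Then $x^*\in Z\cap F$. By (3), $x^*=o_Z+se_a+v$ with $v\perp e_a$, $\|v\|\le2\bar r_a$ and $|s|\sigma(a,b)\le4\bar r_b$.

Round $s$ toward zero and $v$ to the net. By the choice of $a$ and $b$, the distance to each $\ell\in Q$ changes by at most
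$$\delta\bar r_b\frac{\sigma(a,\ell)}{\sigma(a,b)}+\delta\bar r_a\le2\delta\bar r_\ell.$$
If $\sigma(a,b)=0$, all lines of $Q$ are parallel and $s$ has no effect. The cost increases by at most $\sum_\ell w_\ell\cdot8\delta\bar r_\ell^2\le64\delta\lambda(N+2)=\varepsilon\lambda/k$. $\square$

### A.6 Proof of Lemma 10

Let $\kappa=3\sqrt{k/\varepsilon}$. Call a set of centers *tame* if it is within distance $\kappa\rho(\ell)$ of every $\ell\in L$. By Lemma 3, a set is tame if it meets $\kappa Z_i$ for every non-blank $Z_i$. In particular, $C^*$ is tame.

For a fixed tame set $C$, the weighted cost of the sample is a sum of $N$ independent terms in $[0,\kappa^2U/N]$, with expectation $\Delta(L,C)$. By Hoeffding's inequality, it deviates by more than $\varepsilon\lambda$ with probability at most
$$2\exp\big(-2N\varepsilon^2\lambda^2/(\kappa^4U^2)\big).$$

Let $\mathcal X$ be the set of candidates built from all $n$ weighted lines and the anchors. It is fixed before sampling, and it has $\exp(O((k/\varepsilon)\log(nN/\varepsilon)))$ subsets of size at most $k$. Since $U/\lambda\le(k\log n)^{O(1)}$, a suitable $N=(k\log n/\varepsilon)^{O(1)}$ gives the following with probability at least $15/16$: the deviation is at most $\varepsilon\lambda$ for $C^*$ and for all tame subsets of $\mathcal X$ of size at most $k$. Assume this event.

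Let $Q_i$ consist of the sampled lines of $L(c_i^*)$ and the anchors of $Z_i$. Because $c_i^*\in Z_i$, these anchors cost at most $2\varepsilon\lambda/k$ at $c_i^*$. Thus
$$\sum_i\Delta_w(Q_i,c_i^*)\le\tau+3\varepsilon\lambda\le4\lambda.$$

For each nonempty $Q_i$, Lemma 9 supplies a candidate $x_i$, and $\Delta_w(Q_i,x_i)\le9\lambda$. If $Z_i$ is not blank, the anchor weights force $x_i\in\kappa Z_i$. Hence the set $C$ of these candidates is tame, and
$$\Delta(L,C)\le(1+\varepsilon)(\tau+3\varepsilon\lambda)+\varepsilon\lambda+\varepsilon\lambda\le\tau+9\varepsilon\lambda.$$
Step 2(c) evaluates this set. $\square$

### A.7 Proof of Lemma 11

Let $u_1,\dots,u_p$ be a clique. Select the label $u_i$ in vertex gadget $i$, and the label $(u_i,u_j)$ in each edge gadget of $i<j$.

For a post $(g,e)$, take the $e$-class whose labels agree with the selected label above exponent $e$ and differ from it at $e$. Let $\xi$ be an offset in this class. Place a center at horizontal displacement $\xi/w_e$ from the post. By (2), it is within horizontal distance $1$ of every line of the class. It is also within vertical distance $1$ of the guards of the post. These centers cover all lines except those with a selected label.

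For each $i<j$, place a center at the point $z=(x,y)$ defined by
$$\varphi_i(z)=A_i(u_i)+j\Lambda,\qquad\varphi_j(z)=A_j(u_j)+i\Lambda.$$
By (1) and $u_iu_j\in E$, the value $\varphi_g(z)$ is the selected offset of every edge gadget $g$ of this pair. Moreover, $|y|\le3p\Omega\le H/\Xi$, so $|\xi y/H|\le1$ for every offset $\xi$. Hence $z$ is within distance $1$ of the corresponding $p+2$ lines. These $\binom p2$ centers cover all remaining lines. $\square$

### A.8 Proof of Lemma 12

Say that a center *serves* a line if their distance is at most $\eta$. Gadget lines have $|dx/dy|\le2S$, so a center $z=(x,y)$ serving the line of $g$ with offset $\xi$ satisfies
$$|\varphi_g(z)-\xi(1-y/H)|\le3S\eta.\tag{6}$$
Call $z$ *near* $g$ if $|\varphi_g(z)|\le\Lambda\Xi(1+|y|/H)$. A center that serves a line of $g$ is near $g$.

*Step 1: points near two gadgets.* Suppose that $z$ is near $g$ and $g'$, whose base lines cross at $z_0=(x_0,y_0)$. We have $|y_0|\le4pS\Omega$ and $\varphi_g(z)-\varphi_{g'}(z)=(\beta_{g'}-\beta_g)(y-y_0)$. Thus $|y-y_0|\le2\Lambda\Xi(1+|y|/H)$, which gives
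$$|y-y_0|\le8\Lambda\Xi,\qquad\|z-z_0\|\le20S\Lambda\Xi,\qquad|y|\le H/4.$$

At this height, distinct lines of a gadget are at horizontal distance at least $\Lambda/2$. By (6), $z$ serves at most one line of each gadget.

The coordinates of crossings are $\Omega$ times rationals with denominators at most $S$. Distinct crossings are therefore at least $\Omega/S^2>40S\Lambda\Xi$ apart. So if $z$ is near three or more gadgets, their base lines pass through a common link.

*Step 2: local centers.* Some center serves two of the $k+1$ guards of a post $(g,e)$. Fix one, and call it the *local center* of the post. The two slopes differ by at least $1/(k'\Xi)$, so this center is within $4\eta k'\Xi$ of the post horizontally and within $6\eta k'$ vertically.

It is near $g$ and has height greater than $H/2$, so it is near no other gadget. Posts of the same gadget differ in height by at least $H/(2\Xi)$. Hence the local centers are distinct, and at most $\binom p2$ centers remain. Call those *free*.

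The local center of $(g,e)$ has $1-y/H\ge1/(2w_e)$. By (2), lines from different $e$-classes are at horizontal distance at least $\Lambda/(24pS)>6S\eta$ at this height. It therefore serves lines from at most one $e$-class.

If the labels of $g$ have $b$ bits, these classes contain at most $1+2+\dots+2^{b-1}=2^b-1$ labels in total. So each gadget $g$ has a label none of whose $m_g$ lines is served by a local center. Fix such a label and call it *selected*.

*Step 3: free centers.* Let a free center give gadget $g$ a credit equal to the number of lines with the selected label that it serves. The total credit is at least
$$\sum_gm_g=p(p-1)+p\binom p2=(p+2)\binom p2.$$

A center near only one gadget gives credit at most $p-1$. By Step 1, any other center gives credit at most $p+2$, with equality only if it serves one selected line in each gadget of a link. Hence equality holds for every free center. Every edge gadget needs credit, so every link has such a center.

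*Step 4: the clique.* Let $u_i$ be the selected label of vertex gadget $i$. Fix $i<j$ and an edge gadget $g$ of this pair, with selected label $(u,v)$. The center at the link $z_{ij}$ serves selected lines of $i$, $j$ and $g$, with offsets $\xi_i,\xi_j,\xi_g$. By (1), (6) and $1-y/H\ge1/2$,
$$|\xi_g-\mu_g\xi_i-\nu_g\xi_j|\le18S^2\eta\le\Lambda.$$

Up to an error of at most $2pS\Lambda$, the expression inside the absolute value equals
$$\mu_g\big(A_i(u)-A_i(u_i)\big)+\nu_g\big(A_j(v)-A_j(u_j)\big)+\Lambda^2\cdot\mathbf 1[uv\notin E].$$
If $(u,v)\ne(u_i,u_j)$, the highest differing bit makes its absolute value at least $\Lambda^3/(2p)$, which is impossible. So $(u,v)=(u_i,u_j)$. The last term must then vanish as well, so $u_iu_j\in E$. This holds for all $i<j$, and $u_1,\dots,u_p$ form a clique. $\square$
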